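\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mc}{\mathcal}
\newcommand{\bbR}{\mathbb R}
\renewcommand{\d}{\mathrm d}
\newcommand{\e}{\mathrm e}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{propo}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\title{On the convergence which the generalized preconditioned\\
Crank--Nicolson Metropolis algorithm inherits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized preconditioned Crank--Nicolson (gpCN) Metropolis algorithm on a Hilbert space
is studied under the sole assumption that the pCN Metropolis has a spectral gap.
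Rudolf and Sprungk proved that the gpCN Metropolis then has a spectral gap after restriction to
a large ball, and conjectured that the restriction is unnecessary.
The conjecture is shown to fail for every gpCN proposal other than pCN itself.
In its place it is proven that the unrestricted chain always converges at an explicit polynomial
rate, which cannot be improved, and the optimal dependence of the restricted gap on the radius
is found.
The convergence results extend to state-dependent covariances. For these a condition is given
under which the spectral gap is inherited without any restriction. In finite dimensions
the condition is also necessary.
\end{abstract}

\section{Introduction}

Let $\mu_0=N(0,C)$ be a Gaussian measure on a separable Hilbert space $\mc H$ and let the target
distribution $\mu$ be given by
\begin{equation}\label{eq:mu}
 \frac{\d\mu}{\d\mu_0}(u)=\frac1Z\exp(-\Phi(u)),\qquad u\in\mc H,
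\end{equation}
with a measurable potential $\Phi\colon\mc H\to[0,\infty)$ and a normalizing constant $Z\le1$.
Posterior distributions in Bayesian inverse problems are the main example.
A standard sampler for $\mu$ is the \emph{preconditioned Crank--Nicolson (pCN)} Metropolis
algorithm \cite{BRSV08,CRSW13}, whose transition kernel we denote by $M_0$.
Its spectral gap has been established under Lipschitz and acceptance conditions
\cite{HSV14,HJ23}, with explicit constants for smooth convex $\Phi$ \cite{ALPW24}, and recently
for locally bounded quasiconvex $\Phi$ \cite{KR26}.

Rudolf and Sprungk \cite{RS18} introduced the \emph{generalized pCN (gpCN)} Metropolis
$M_\Gamma$, which belongs to the operator weighted algorithms of \cite{Law14,CLM16}.
It replaces $C$ in the proposal covariance by $(C^{-1}+\Gamma)^{-1}$, where the positive operator
$\Gamma$ carries information about $\mu$.
Their main result \cite[Theorem~20]{RS18} says that $\gap(M_0)>0$ implies
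$\gap(M_{\Gamma,R})>0$ for all large $R$, where $M_{\Gamma,R}$ is the chain restricted to the
ball of radius $R$. This chain does not have $\mu$ as its stationary measure.
They conjectured that $\gap(M_0)>0$ implies $\gap(M_\Gamma)>0$, and they left open the convergence
of the \emph{local} gpCN Metropolis, in which $\Gamma=\Gamma(u)$ depends on the current state.
Their later paper \cite{RS22} concerns related proposals for concentrating targets, and the
inheritance studied in \cite{KR26} is from a proposal to its own Metropolis kernel.
We are not aware of an earlier answer to either question.

Our main results, Theorem~\ref{thm:main} and Theorems~\ref{thm:poly}--\ref{thm:char},
read as follows. Let $s\in(0,1)$ be the stepsize, let $\Gamma\ne0$ and put
\begin{equation}\label{eq:beta}
 a=\sqrt{1-s^2},\qquad h=\|C^{1/2}\Gamma C^{1/2}\|,\qquad
 \beta=\frac{\big(\sqrt{h+a^2}+a\sqrt{1+h}\big)^2}{s^2h^2}.
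\end{equation}
Suppose that $\gap(M_0)>0$.
\begin{enumerate}
\item The \emph{unrestricted} gpCN Metropolis satisfies, for a constant $c$ and every initial
distribution $\nu$ with bounded density,
\[
 \|\nu M_\Gamma^n-\mu\|_{\rm tv}\le\Big\|\frac{\d\nu}{\d\mu}\Big\|_\infty
 n^{-\beta}\,\e^{c\sqrt{\log n}},\qquad n\ge2.
\]
For every $C$, $s$, $\Gamma$ and $c$ there is a smooth $\Phi$ with $\gap(M_0)>0$ for which this
bound fails infinitely often. So the exponent and the form of the correction are optimal, and
the conjecture is false for every $\Gamma\neq0$.
\item For large $R$ we have $\gap(M_{\Gamma,R})\ge\exp(-\frac\theta2R^2-O(R))$ with an explicit
number $\theta$, which is optimal for every $\Gamma$.
\item Bounds of both kinds hold for the local gpCN Metropolis with $\Gamma(u)\le\Gamma$, the first
with the same $\beta$. If moreover $\Gamma(u)u$ is essentially bounded, then the local gpCN
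Metropolis has a spectral gap \emph{for $\mu$ itself}. If $\Gamma$ has finite rank, this condition
is necessary for the gap to be inherited for all $\Phi$.
\end{enumerate}
No regularity of $\Phi$ is needed, and the constants do not involve the dimension of $\mc H$.

The proof compares Dirichlet forms, but only along those pCN moves whose Gaussian innovation is
bounded. Discarding uniformly improbable moves before comparing two Metropolis kernels is an idea
of Sherlock and Lee \cite{SL22}, who use it to transfer variance bounding when the comparison is
uniform on the remaining moves. Here it is not uniform, and its exact growth produces $\beta$ and
$\theta$. To turn an unbounded comparison into a rate we use weak Poincar\'e inequalities
\cite{RW01} in the way of Andrieu, Lee, Power and Wang \cite[Section~3]{ALPW22}.
Used without the first step, that method gives a smaller exponent, see Remark~\ref{rem:direct}.
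Our counterexamples rest on the classical fact that almost certain rejection rules out geometric
ergodicity \cite{RT96}.

Section~\ref{sec:pre} fixes the notation and recalls the algorithms.
The convergence theorem is proven in Section~\ref{sec:comp} and its optimality in
Section~\ref{sec:opt}. Section~\ref{sec:out} gives an outlook.
Appendix~\ref{app:gauss} lists the facts on Gaussian measures which we use, and
Appendix~\ref{app:proofs} contains two technical proofs.

\section{Preliminaries}\label{sec:pre}

Throughout, $C$ is a positive trace class operator with $\ker C=\{0\}$, the stepsize $s\in(0,1)$
is fixed and $a=\sqrt{1-s^2}$. We write $\mc L_+(\mc H)$ for the bounded, self-adjoint, positive
semidefinite operators, ordered as quadratic forms. Since $C^{1/2}$ has dense range, identities
and inequalities between bounded self-adjoint operators can be checked after multiplying by
$C^{1/2}$ on both sides.

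\subsection{Markov chains and spectral gaps}

Let $K$ be a $\mu$-reversible transition kernel and let $L_2^0(\mu)$ consist of the centred
functions in $L_2(\mu)$. The \emph{spectral gap} $\gap(K)$ is one minus the norm of $K$ on
$L^0_2(\mu)$. By self-adjointness it is the infimum of
\begin{equation}\label{eq:forms}
 \langle(I\pm K)f,f\rangle_\mu=\frac12\int\!\!\int(f(u)\pm f(v))^2\,K(u,\d v)\,\mu(\d u)
\end{equation}
over both signs and all $f\in L_2^0(\mu)$ with $\|f\|_{2,\mu}=1$. Testing with
$\mathbf 1_U-\mu(U)$ gives
\begin{equation}\label{eq:cheeger}
 \gap(K)\le\frac2{\mu(U)}\int_UK(u,U^c)\,\mu(\d u),\qquad 0<\mu(U)\le\tfrac12.
\end{equation}
For $R\in(0,\infty]$ let $\mc H_R=\{u:\|u\|<R\}$ and $\mu_R=\mu(\,\cdot\mid\mc H_R)$.
The \emph{restricted kernel}
\[
 K_R(u,\d v)=\mathbf 1_{\mc H_R}(v)K(u,\d v)+K(u,\mc H_R^c)\,\delta_u(\d v)
\]
is $\mu_R$-reversible, and its gap is taken in $L_2(\mu_R)$.
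Finally, $\|\nu_1-\nu_2\|_{\rm tv}=\sup_A|\nu_1(A)-\nu_2(A)|$.

\subsection{Metropolis with gpCN and local gpCN proposals}

For $\Gamma\in\mc L_+(\mc H)$ and $x\ge0$ set
\[
 H_\Gamma=C^{1/2}\Gamma C^{1/2},\qquad C_\Gamma=C^{1/2}(I+H_\Gamma)^{-1}C^{1/2},\qquad
 b(x)=\sqrt{1-\frac{s^2}{1+x}}\in[a,1).
\]
By \cite[Lemma~2]{RS18} there is a bounded operator $A_\Gamma$ with
$A_\Gamma C^{1/2}=C^{1/2}b(H_\Gamma)$. The \emph{gpCN proposal}
$P_\Gamma(u,\cdot)=N(A_\Gamma u,s^2C_\Gamma)$ is $\mu_0$-reversible, and with the acceptance
probability $\min\{1,\e^{\Phi(u)-\Phi(v)}\}$ it yields the $\mu$-reversible kernel $M_\Gamma$.
The pCN proposal is $P_0(u,\cdot)=N(au,s^2C)$. We denote by $\rho_\Gamma(u,v)$ the density of
$P_0(u,\cdot)$ with respect to $P_\Gamma(u,\cdot)$, always in the symmetric version of
Lemma~\ref{lem:density} below.

\begin{defi}[Local gpCN Metropolis, {\cite[Section~5]{RS18}}]
For a measurable map $u\mapsto\Gamma(u)\in\mc L_+(\mc H)$ let $M_\loc$ be the Metropolis kernel with
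\[
 P_\loc(u,\cdot)=P_{\Gamma(u)}(u,\cdot),\qquad
 \alpha_\loc(u,v)=\min\Big\{1,\e^{\Phi(u)-\Phi(v)}
 \frac{\rho_{\Gamma(u)}(u,v)}{\rho_{\Gamma(v)}(v,u)}\Big\}.
\]
\end{defi}

For a constant map this is $M_\Gamma$. The accepted moves of $M_\loc$ in stationarity are described
by the measure $Q(\d u,\d v)=\alpha_\loc(u,v)P_\loc(u,\d v)\mu(\d u)$, that is,
\begin{equation}\label{eq:Q}
 Q(\d u,\d v)=\frac1Z\min\Big\{\frac{\e^{-\Phi(u)}}{\rho_{\Gamma(u)}(u,v)},
 \frac{\e^{-\Phi(v)}}{\rho_{\Gamma(v)}(v,u)}\Big\}\,P_0(u,\d v)\mu_0(\d u).
\end{equation}
It is symmetric, so $M_\loc$ is $\mu$-reversible, and for measurable $U,F\subseteq\mc H$
\begin{equation}\label{eq:Qbounds}
 Q(U\times F)\le\int_UP_\loc(u,F)\,\mu(\d u),\qquad Q(U\times F)\le\mu(F).
\end{equation}
We write $Q_0$ for the measure \eqref{eq:Q} of the pCN Metropolis, for which $\rho_0=1$.

\section{Quantitative comparison of gpCN Metropolis}\label{sec:comp}

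We first compute $\rho_\Gamma$ in a form which shows its growth. Then we prove that the spectral
gap of the pCN Metropolis is carried by moves with bounded innovation. The convergence theorem
follows by estimating $\rho_\Gamma$ on these moves.

\subsection{An explicit density of pCN with respect to gpCN}

For $x\ge0$ define
\[
 q(x)=\frac s{a+b(x)}\le q_0:=\frac s{2a},\qquad g(x)=\frac{(b(x)-a)^2}{1-b(x)^2}.
\]
From $b(x)^2-a^2=s^2x/(1+x)$ one obtains
\begin{equation}\label{eq:scalar}
 b(x)-a=\frac{sxq(x)}{1+x},\qquad
 g(x)=\frac{x^2q(x)^2}{1+x}=\frac{s^2x^2}{(\sqrt{x+a^2}+a\sqrt{1+x})^2},\qquad
 xq(x)=q_0\,(x-g(x)).
\end{equation}
In particular, $g(x)/x$ is increasing, and the number in \eqref{eq:beta} is $\beta=1/g(h)$.
We introduce the bounded self-adjoint operators
\[
 E_\Gamma=\Gamma C^{1/2}\,q(H_\Gamma)^2(I+H_\Gamma)^{-1}\,C^{1/2}\Gamma,\qquad
 D_\Gamma=q_0(\Gamma-E_\Gamma).
\]
By \eqref{eq:scalar},
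\begin{equation}\label{eq:conj}
 C^{1/2}E_\Gamma C^{1/2}=g(H_\Gamma),\qquad C^{1/2}D_\Gamma C^{1/2}=H_\Gamma\,q(H_\Gamma).
\end{equation}
Thus both operators are positive semidefinite, and $E_\Gamma$ is compact, and nonzero if
$\Gamma\neq0$. Directly from the definitions,
\begin{equation}\label{eq:DE}
 \langle E_\Gamma u,u\rangle\le q_0^2\|C\|\,\|\Gamma u\|^2,\qquad
 \|D_\Gamma u\|\le q_0\big(1+q_0^2\|C\|\,\|\Gamma\|\big)\|\Gamma u\|.
\end{equation}

The existence of $\rho_\Gamma$ is \cite[Theorem~13]{RS18}. We need the following formula.

\begin{lem}[Density of pCN w.r.t.\ gpCN]\label{lem:density}
We have $A_\Gamma=aI+sC_\Gamma D_\Gamma$ and $E_\Gamma=D_\Gamma C_\Gamma D_\Gamma$. With
$\zeta=(v-au)/s$,
\begin{equation}\label{eq:rho}
 \rho_\Gamma(u,v)=\det(I+H_\Gamma)^{-1/2}
 \exp\Big(\tfrac12\langle\Gamma\zeta,\zeta\rangle-\langle D_\Gamma u,\zeta\rangle
 +\tfrac12\langle E_\Gamma u,u\rangle\Big),
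\end{equation}
and this function satisfies $\rho_\Gamma(u,v)=\rho_\Gamma(v,u)$ for all $u,v\in\mc H$.
\end{lem}

\begin{proof}
Write $H=H_\Gamma$. By \eqref{eq:conj} and \eqref{eq:scalar},
\begin{align*}
 sC_\Gamma D_\Gamma C^{1/2}&=sC^{1/2}(I+H)^{-1}Hq(H)=(A_\Gamma-aI)C^{1/2},\\
 C^{1/2}D_\Gamma C_\Gamma D_\Gamma C^{1/2}&=H^2q(H)^2(I+H)^{-1}=g(H),
\end{align*}
which proves the two identities. Hence $\zeta$ has the law $N(C_\Gamma D_\Gamma u,C_\Gamma)$ under
$P_\Gamma(u,\cdot)$, and it has the law $\mu_0$ under $P_0(u,\cdot)$. Now \eqref{eq:rho} is
\eqref{eq:tilt} with $z=D_\Gamma u$. Using $\frac asD_\Gamma=\frac12(\Gamma-E_\Gamma)$, the exponent
in \eqref{eq:rho} equals
\[
 \frac{\langle\Gamma u,u\rangle+\langle\Gamma v,v\rangle
 -2\langle(a\Gamma+sD_\Gamma)u,v\rangle}{2s^2},
\]
which is symmetric.
\end{proof}

\subsection{Comparison of Dirichlet forms}

In the rest of this section we assume $\delta:=\gap(M_0)>0$. Fix $\ell>0$ with
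$\mu_0(\|\zeta\|>\ell)\le\delta/4$, namely $\ell=2\sqrt{\tr C/\delta}$, and put
\[
 R_0=\frac{s\ell}{1-a},\qquad \mc T_R=\{(u,v):\|u\|<R,\ \|v-au\|\le s\ell\}.
\]
For $R\ge R_0$ we have $\mc T_R\subseteq\mc H_R\times\mc H_R$, since $aR+s\ell\le R$.
The next lemma combines the truncation of \cite{SL22} with the extension by zero used in
\cite[Lemma~18]{RS18}.

\begin{lem}[Moves with bounded innovation]\label{lem:trunc}
Let $R\in[R_0,\infty]$ and let $f\in L_2^0(\mu)$ vanish outside $\mc H_R$. Then, for both signs,
\[
 \frac\delta2\,\|f\|_{2,\mu}^2\le\int_{\mc T_R}(f(u)\pm f(v))^2\,Q_0(\d u,\d v).
\]
\end{lem}

\begin{proof}
Rejections do not contribute to \eqref{eq:forms} with the minus sign, so
\begin{equation}\label{eq:full}
 \int(f(u)\pm f(v))^2\,\d Q_0\ge2\delta\|f\|^2_{2,\mu}
\end{equation}
holds for that sign. For the plus sign we use the level set argument of \cite{RU13}. The functions
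$f_t=f\mathbf 1_{\{\e^{-\Phi}>t\}}$, $t>0$, belong to $L_2(\mu_0)$, and $P_0$ is a positive
operator. Therefore
\[
 \int f(u)f(v)\,\d Q_0=\frac1Z\int_0^1\langle P_0f_t,f_t\rangle_{\mu_0}\,\d t\ge0,
\]
and \eqref{eq:full} holds for the plus sign as well.

Let $\mc N$ be the set of all $(u,v)$ such that neither $(u,v)$ nor $(v,u)$ lies in $\mc T_R$.
If $(u,v)\in\mc N$ and $f(u)\ne0$, then $\|v-au\|>s\ell$, an event of
$P_0(u,\cdot)$-probability at most $\delta/4$. As $\mc N$ and $Q_0$ are symmetric,
\[
 \int_{\mc N}(f(u)\pm f(v))^2\,\d Q_0\le4\int_{\mc N}f(u)^2\,\d Q_0\le\delta\|f\|_{2,\mu}^2.
\]
So the integral over $\mc N^c$ is at least $\delta\|f\|_{2,\mu}^2$. By symmetry it is at most twice
the integral over $\mc T_R$.
\end{proof}

Now let $\bar\Gamma\in\mc L_+(\mc H)\setminus\{0\}$ and assume $\Gamma(u)\le\bar\Gamma$ for all $u$.
Set
\[
 \gamma=\|\bar\Gamma\|,\qquad h=\|H_{\bar\Gamma}\|,\qquad\beta=1/g(h),\qquad
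 c_D=q_0(1+q_0^2\|C\|\gamma),
\]
and
\begin{equation}\label{eq:E}
 E=\begin{cases}E_{\bar\Gamma},&\text{if }\Gamma(u)=\bar\Gamma\text{ for all }u,\\[2pt]
 \frac{g(h)}h\,\bar\Gamma,&\text{otherwise.}\end{cases}
\end{equation}
In both cases $\|C^{1/2}EC^{1/2}\|=g(h)$ and $E_{\Gamma(u)}\le E\le\frac{g(h)}h\bar\Gamma$.
Indeed, for $\Gamma\le\bar\Gamma$ the monotonicity of $g(x)/x$ gives
$g(H_\Gamma)\le\frac{g(h)}hH_\Gamma\le\frac{g(h)}hH_{\bar\Gamma}$, and \eqref{eq:conj} applies.

\begin{propo}[Weighted comparison]\label{prop:weight}
On $\mc T_\infty$ we have $Q_0(\d u,\d v)\le\psi(u)\,Q(\d u,\d v)$ with
\begin{equation}\label{eq:psi}
 \psi(u)=\exp\Big(\tfrac12\langle Eu,u\rangle+c_D\gamma\ell\|u\|+\tfrac12\gamma\ell^2\Big).
\end{equation}
If $\|\Gamma(u)u\|\le m$ for $\mu_0$-almost all $u$, then $\psi$ can be replaced by the constant
\[
 \psi_m=\exp\Big(\tfrac12q_0^2\|C\|\tilde m^2+c_D\ell\tilde m+\tfrac12\gamma\ell^2\Big),\qquad
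 \tilde m=\frac{m+s\ell\gamma}a.
\]
\end{propo}

\begin{proof}
By \eqref{eq:Q} and the symmetry in Lemma~\ref{lem:density},
\[
 Q_0(\d u,\d v)\le\max\{\rho_{\Gamma(u)}(u,v),\rho_{\Gamma(v)}(u,v)\}\,Q(\d u,\d v).
\]
Let $(u,v)\in\mc T_\infty$ and $\Gamma\in\{\Gamma(u),\Gamma(v)\}$. Since $\|\zeta\|\le\ell$ and
$\det(I+H_\Gamma)\ge1$, formulas \eqref{eq:rho} and \eqref{eq:DE} give
\[
 \log\rho_\Gamma(u,v)\le\tfrac12\langle E_\Gamma u,u\rangle+c_D\ell\|\Gamma u\|+\tfrac12\gamma\ell^2 .
\]
This proves the first claim. For the second, $u=(v-s\zeta)/a$ shows
$\|\Gamma(v)u\|\le\tilde m$ for $Q_0$-almost all $(u,v)\in\mc T_\infty$. Also
$\|\Gamma(u)u\|\le\tilde m$, and we apply the first bound in \eqref{eq:DE}.
\end{proof}

The tail of the weight is as follows. The proof is in Appendix~\ref{app:tail}.

\begin{lem}[Tail of the weight]\label{lem:tail}
There is a number $c$, depending only on $s,\delta,\tr C,\gamma$ and $h$, such that
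\[
 \mu_0(\psi>r)\le r^{-\beta}\,\e^{c\sqrt{\log r}},\qquad r\ge\e^4.
\]
\end{lem}

\subsection{Convergence of restricted and unrestricted gpCN Metropolis}

We can now state the main convergence result. The gpCN Metropolis is the case of a constant
$\Gamma(\cdot)$.

\begin{theo}[Convergence of gpCN and local gpCN Metropolis]\label{thm:main}
Let $\mu$ be as in \eqref{eq:mu} and assume $\delta=\gap(M_0)>0$. Let $\Gamma(\cdot)$ be measurable
with $\Gamma(u)\le\bar\Gamma\ne0$, let $\beta$ be given by \eqref{eq:beta} with
$h=\|H_{\bar\Gamma}\|$, and let $\theta=\|E\|$ with $E$ from \eqref{eq:E}.
\begin{enumerate}
\item For all $R\ge R_0$,
\[
 \gap(M_{\loc,R})\ge\frac\delta4\exp\Big(-\frac\theta2R^2-c_D\gamma\ell R-\frac12\gamma\ell^2\Big).
\]
\item There is a number $c$, depending only on $s,\delta,Z,\tr C,\gamma$ and $h$, such that for all
$n\ge2$, all bounded $f\in L_2^0(\mu)$ and all initial distributions $\nu\ll\mu$,
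\[
 \|M_\loc^nf\|_{2,\mu}^2\le\|f\|_\infty^2\,n^{-\beta}\e^{c\sqrt{\log n}},\qquad
 \|\nu M_\loc^n-\mu\|_{\rm tv}\le\Big\|\frac{\d\nu}{\d\mu}\Big\|_\infty n^{-\beta}\e^{c\sqrt{\log n}}.
\]
\item If $\|\Gamma(u)u\|\le m$ for $\mu_0$-almost all $u$, then
$\gap(M_\loc)\ge\delta/(4\psi_m)>0$.
\end{enumerate}
\end{theo}

\begin{proof}
Write $M=M_\loc$. For the first assertion extend $f\in L_2^0(\mu_R)$ by zero, which gives an element
of $L_2^0(\mu)$. Lemma~\ref{lem:trunc}, Proposition~\ref{prop:weight} and \eqref{eq:forms} yield
\[
 \frac\delta2\,\mu(\mc H_R)\|f\|^2_{2,\mu_R}
 \le\sup_{\mc H_R}\psi\int_{\mc H_R\times\mc H_R}(f(u)\pm f(v))^2\,\d Q
 \le2\mu(\mc H_R)\sup_{\mc H_R}\psi\;\langle(I\pm M_R)f,f\rangle_{\mu_R}.
\]
Hence $\gap(M_R)\ge\delta/(4\sup_{\mc H_R}\psi)$. The same computation with $R=\infty$ and
$\psi_m$ proves the third assertion.

For the second assertion let $f\in L^0_2(\mu)$ with $\|f\|_\infty\le1$ and let $r\ge\e^4$.
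We split the integral in Lemma~\ref{lem:trunc}, with $R=\infty$, according to whether
$\psi(u)\le r$ or not. This gives the two weak Poincar\'e inequalities
\begin{equation}\label{eq:wpi}
 \|f\|_{2,\mu}^2\le\frac{4r}\delta\,\langle(I\pm M)f,f\rangle_\mu+\frac8\delta\,\mu(\psi>r).
\end{equation}
We do not know that $M$ is positive, so we use both, compare \cite[Theorem~21]{ALPW22}. The functions
$f_\pm=\frac12(I\pm M)f$ are centred and bounded by one, their sum is $f$, and
\[
 \langle(I-M)f_+,f_+\rangle_\mu+\langle(I+M)f_-,f_-\rangle_\mu
 =\tfrac12\big(\|f\|_{2,\mu}^2-\|Mf\|_{2,\mu}^2\big).
\]
Applying \eqref{eq:wpi} to $f_+$ with the minus sign and to $f_-$ with the plus sign we get
\[
 \|f\|_{2,\mu}^2\le2\|f_+\|_{2,\mu}^2+2\|f_-\|_{2,\mu}^2
 \le\frac{4r}\delta\big(\|f\|_{2,\mu}^2-\|Mf\|_{2,\mu}^2\big)+\frac{32}\delta\,\mu(\psi>r).
\]
This applies to $M^nf$ in place of $f$. With $y_n=\|M^nf\|^2_{2,\mu}$ and $x=\delta/(4r)\le1$ it reads
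$y_{n+1}\le(1-x)y_n+x\,\frac{32}\delta\mu(\psi>r)$, and therefore
\[
 y_n\le\exp\Big(-\frac{\delta n}{4r}\Big)+\frac{32}{\delta Z}\,\mu_0(\psi>r).
\]
For large $n$ choose $r=\delta n/(4\beta\log n)$ and use Lemma~\ref{lem:tail}. Powers of $\log n$,
constant factors and the remaining values of $n$ are absorbed by enlarging $c$.
Finally, with $f=\frac{\d\nu}{\d\mu}-1$,
\[
 \nu M^n(A)-\mu(A)=\big\langle M^{\lfloor n/2\rfloor}f,\,
 M^{\lceil n/2\rceil}(\mathbf 1_A-\mu(A))\big\rangle_\mu ,
\]
and the Cauchy--Schwarz inequality gives the total variation bound after enlarging $c$ once more.
\end{proof}

Since $\|\mu-\mu_R\|_{\rm tv}\to0$ as $R\to\infty$, the first assertion contains
\cite[Theorem~20]{RS18}.

\begin{remark}[Two choices of $\Gamma(\cdot)$]
Given $\Gamma\ne0$ and $R>0$, let $\Gamma(u)=\min\{1,R/\|u\|\}\,\Gamma$. For $u,v\in\mc H_R$ the
proposal and the acceptance probability are those of $M_\Gamma$, just as for $M_{\Gamma,R}$. But this
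chain has the exact target $\mu$, and it has a spectral gap by the third assertion.
For the Gauss--Newton choice $\Gamma(u)=\nabla G(u)^*\Sigma^{-1}\nabla G(u)$ of
\cite[Section~5]{RS18}, with forward map $G$ and noise covariance $\Sigma$, the first two assertions
apply whenever $\nabla G$ is bounded. The third applies if $\nabla G(u)u$ is bounded too.
\end{remark}

\begin{remark}[The role of Lemma~\ref{lem:trunc}]\label{rem:direct}
A comparison on all moves leads to \eqref{eq:wpi} with $Q_0(\rho_\Gamma>r)$ in place of
$\mu(\psi>r)$. Let $\mc H=\bbR$, $\Phi=0$ and $b=b(h)$. Under $Q_0$ the variable $\log\rho_\Gamma$ is
a constant plus $\frac{b-a}{2(1-b)}\xi_1^2-\frac{b-a}{2(1+b)}\xi_2^2$ with independent standard normal
$\xi_1,\xi_2$. So $Q_0(\rho_\Gamma>r)=r^{-(1-b)/(b-a)+o(1)}$. The exponent $\beta$ is larger by the
factor $(1+b)/(b-a)>2/(1-a)$, which is unbounded as $s\to0$.
\end{remark}

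\section{Optimality of the comparison}\label{sec:opt}

In this section we show that none of the three assertions of Theorem~\ref{thm:main} can be
substantially improved. All examples use the same mechanism. The potential has a sequence of wells,
and the pCN contraction $u\mapsto au$ carries each well to the next one, whereas the gpCN proposal
lands in between.

\subsection{Potentials for which the pCN Metropolis has a spectral gap}

We call a bounded linear map $L\colon\mc H\to\bbR^d$ \emph{normalized} if $LCL^*=I_d$.
The following lemma is a standard drift argument, given in Appendix~\ref{app:drift}.

\begin{lem}\label{lem:drift}
Let $L$ be normalized and $\Phi=\phi\circ L$, where $\phi\colon\bbR^d\to[0,\infty)$ is measurable and
locally bounded. With $\xi\sim N(0,I_d)$ put
$\bar\alpha(t)=\mathbb E\min\{1,\e^{\phi(t)-\phi(at+s\xi)}\}$.
If $\inf_t\bar\alpha(t)>0$, then $\gap(M_0)>0$.
\end{lem}

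We write $B(t,r)$ for closed balls in $\bbR^d$.

\begin{lem}[Nested wells]\label{lem:wells}
Let $L$ be normalized and let $t_1,t_2,\dots\in\bbR^d$ with $|t_n|$ increasing to infinity. Put
$r_0=1$, $r_n=|t_n|+1$ and
\[
 F_n=B(0,r_{n-1})\cup\bigcup_{j\ge0}B(a^jt_n,1).
\]
Let $U_n\subseteq L^{-1}(F_n)$ with $\mu_0(U_n)>0$ and let $\varepsilon_n\in(0,1]$. Then there is a
potential $\Phi$ with $\gap(M_0)>0$ and $\mu(L^{-1}(F_n^c))\le\varepsilon_n\,\mu(U_n)$ for all $n$.
\end{lem}

\begin{proof}
We have $F_n\subseteq B(0,r_n)\subseteq F_{n+1}$. Define the nondecreasing sequence $\phi_1=0$,
$\phi_{n+1}=\phi_n-\log(\varepsilon_n\mu_0(U_n))$. Let $\phi=\phi_n$ on $F_n\setminus F_{n-1}$, where
$F_0=\emptyset$, and let $\Phi=\phi\circ L$. Then
\[
 Z\mu(L^{-1}(F_n^c))\le\e^{-\phi_{n+1}}=\varepsilon_n\e^{-\phi_n}\mu_0(U_n)\le\varepsilon_nZ\mu(U_n).
\]
For $|z|\le1-a$ the map $t\mapsto at+z$ sends each $F_n$ into itself, so $\phi(at+z)\le\phi(t)$.
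Hence $\bar\alpha\ge\mathbb P(s|\xi|\le1-a)>0$ and Lemma~\ref{lem:drift} applies.
\end{proof}

\subsection{Optimality of the polynomial rate}

\begin{theo}[Worst-case rate of gpCN Metropolis]\label{thm:poly}
Let $\Gamma\in\mc L_+(\mc H)\setminus\{0\}$, let $\beta$ be as in \eqref{eq:beta} and let $c>0$.
There are a smooth $G\colon\mc H\to\bbR$ and a function $f$ with $|f|\le1$ such that for
$\Phi=\frac12G^2$ we have $\gap(M_0)>0$, $f\in L_2^0(\mu)$ and
\[
 \|M_\Gamma^nf\|_{2,\mu}^2\ge n^{-\beta}\,\e^{c\sqrt{\log n}}\qquad\text{for infinitely many }n.
\]
In particular, $\gap(M_\Gamma)=0$.
\end{theo}

\begin{proof}
Let $z$ be a unit eigenvector of $H_\Gamma$ for the eigenvalue $h=\|H_\Gamma\|$, and abbreviate
$b=b(h)$, $g=g(h)$. The vector $w=h^{-1}\Gamma C^{1/2}z$ satisfies $C^{1/2}w=z$. Thus
$Lu=\langle w,u\rangle$ is normalized, and under $P_\Gamma(u,\cdot)$
\begin{equation}\label{eq:1d}
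 Lv\sim N(b\,Lu,\,1-b^2).
\end{equation}
Fix $\kappa\ge6$ and define $t_0=0$, $t_k=(t_{k-1}+\kappa)/a$ and $\mc S=\{\pm t_k:k\ge0\}$.
Points of $\mc S$ are more than $6$ apart. Let $\chi$ be smooth and nondecreasing with $\chi=0$ on
$[0,1]$ and $\chi=1$ on $[2,\infty)$. We set
\[
 \phi(t)=\lambda\,t^2\chi(\dist(t,\mc S))^2,\qquad\lambda=\frac{1+g}{a^2},\qquad\Phi=\phi\circ L.
\]
Then $\Phi=\frac12G^2$ for the smooth map $G(u)=\sqrt{2\lambda}\,Lu\,\chi(\dist(Lu,\mc S))$.

We first check that $\gap(M_0)>0$. Let $t\ge t_1$ and let $t_k$, $k\ge1$, be a nearest point of
$\mc S$. For $t'=at-\kappa+y$ with $|y|\le1-a$ we have $|t'|\le t$ and
\begin{equation}\label{eq:contract}
 \dist(t',\mc S)\le|t'-t_{k-1}|\le a\dist(t,\mc S)+1-a\le\max\{1,\dist(t,\mc S)\}.
\end{equation}
So $\phi(t')\le\phi(t)$ and $\bar\alpha(t)\ge\mathbb P(|s\xi+\kappa|\le1-a)$. The function
$\bar\alpha$ is even, positive and continuous, and hence Lemma~\ref{lem:drift} applies.

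Next we estimate the flow of $M_\Gamma$ out of $U_k=\{Lu\ge t_k-2\}$. Let
$W_k=\{t_{k-1}+2<Lu<t_k-2\}$. Since $\phi=0$ on $[t_k-1,t_k]$ and $\Phi\ge\lambda t_{k-1}^2$ on $W_k$,
\begin{equation}\label{eq:masses}
 Z\mu(U_k)\ge(2\pi)^{-1/2}\e^{-t_k^2/2},\qquad
 Z\mu(W_k)\le\e^{-\lambda t_{k-1}^2}=\e^{-(1+g)t_k^2+O(t_k)}.
\end{equation}
For $u\in U_k$, \eqref{eq:1d} gives
\[
 P_\Gamma(u,\{Lv\le t_{k-1}+2\})\le\exp\Big(-\frac{((b-a)t_k+\kappa-4)^2}{2(1-b^2)}\Big)
 \le\e^{-\Lambda_k},\qquad
 \Lambda_k:=\frac g2t_k^2+(\kappa-4)\sqrt g\,t_k .
\]
With \eqref{eq:Qbounds} and \eqref{eq:masses} we obtain, for large $k$,
\[
 Q(U_k\times U_k^c)\le\e^{-\Lambda_k}\mu(U_k)+\mu(W_k)\le2\e^{-\Lambda_k}\mu(U_k).
\]

Let $f(u)=\operatorname{sign}(Lu)$, which is centred because $\phi$ is even, and let
$n_k=\lfloor\e^{\Lambda_k}/8\rfloor$. For the stationary chain $(X_n)_{n\ge0}$ a union bound gives
\[
 \mathbb P(X_0\in U_k,\ X_{n_k}\notin U_k)\le n_k\,Q(U_k\times U_k^c)\le\tfrac14\mu(U_k).
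\]
Hence $\int_{U_k}M_\Gamma^{n_k}f\,\d\mu\ge\frac12\mu(U_k)$, and by the Cauchy--Schwarz inequality
$\|M_\Gamma^{n_k}f\|_{2,\mu}^2\ge\frac14\mu(U_k)$. Finally,
\[
 \tfrac12t_k^2=\beta\Lambda_k-\beta(\kappa-4)\sqrt g\,t_k,\qquad \Lambda_k=\log n_k+O(1),\qquad
 \sqrt g\,t_k=(1+o(1))\sqrt{2\log n_k}.
\]
By \eqref{eq:masses} this yields
$\|M_\Gamma^{n_k}f\|_{2,\mu}^2\ge n_k^{-\beta}\exp\big(\beta(\kappa-4)\sqrt{\log n_k}\big)$ for large
$k$. It remains to choose $\kappa$ with $\beta(\kappa-4)\ge c$.
\end{proof}

The same example shows optimality in total variation. For $\nu=(1+f)\mu$ we have
\[
 \|\nu M_\Gamma^{2n}-\mu\|_{\rm tv}\ge\tfrac12\langle f,M_\Gamma^{2n}f\rangle_\mu
 =\tfrac12\|M_\Gamma^nf\|_{2,\mu}^2 .
\]
It also gives an exact threshold for the asymptotic variance
$\sigma_f^2=\|f\|_{2,\mu}^2+2\sum_{n\ge1}\langle M_\Gamma^nf,f\rangle_\mu$ of time averages.

\begin{cor}\label{cor:clt}
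Let $\Gamma\ne0$. We have $\sigma_f^2<\infty$ for every $\Phi$ with $\gap(M_0)>0$ and every bounded
$f\in L^0_2(\mu)$ if and only if $\beta>1$.
\end{cor}

\begin{proof}
The operator $M_\Gamma$ is positive \cite[Theorem~11]{RS18}, so the terms of the series are
nonnegative and nonincreasing. If $\beta>1$, they are summable by Theorem~\ref{thm:main}.
If $\beta\le1$, then in Theorem~\ref{thm:poly} the series is at least
$2n_k\|M_\Gamma^{n_k}f\|_{2,\mu}^2$, which tends to infinity.
\end{proof}

\begin{remark}[Lipschitz potentials]
The conjecture also fails for the globally Lipschitz potential $\Phi(u)=\dist(Lu,\mc S)$.
By \eqref{eq:contract} we have $\phi(t')\le\phi(t)+1$, so again $\gap(M_0)>0$. Since $a<b<1$, the
distance of $bt_k$ from $\mc S$ tends to infinity. By \eqref{eq:1d} the acceptance probability of
$M_\Gamma$ tends to zero uniformly on $\{|Lu-t_k|\le1\}$, and \eqref{eq:cheeger} gives
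$\gap(M_\Gamma)=0$.
\end{remark}

\subsection{Optimality of the restricted spectral gap}

\begin{theo}[Worst-case gap of restricted gpCN Metropolis]\label{thm:restr}
Let $\Gamma\in\mc L_+(\mc H)\setminus\{0\}$ and $\theta=\|E_\Gamma\|$. There is a potential $\Phi$ with
$\gap(M_0)>0$ and
\[
 \liminf_{R\to\infty}R^{-2}\log\gap(M_{\Gamma,R})=-\theta/2 .
\]
\end{theo}

\begin{proof}
By Theorem~\ref{thm:main} only the upper bound is needed. Let $e$ be a unit vector with
$E_\Gamma e=\theta e$ and let $w=D_\Gamma e$. As $E_\Gamma=D_\Gamma C_\Gamma D_\Gamma$ and
$D_\Gamma\ge0$, we have $w\neq0$ and $\langle w,e\rangle>0$. By Lemma~\ref{lem:density}, under
$P_\Gamma(u,\cdot)$
\begin{equation}\label{eq:wlaw}
 \langle w,v\rangle\sim N\big(a\langle w,u\rangle+s\theta\langle e,u\rangle,\ s^2\theta\big).
\end{equation}
Choose a normalized $L$ such that $L^*$ has range $\operatorname{span}\{e,w\}$. Then
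$\langle e,u\rangle$ and $\langle w,u\rangle$ are linear functions of $Lu$. We apply
Lemma~\ref{lem:wells} with
\[
 \tau_n=2^{n^2},\quad t_n=\tau_nLe,\quad R_n=\tau_n+1,\quad
 U_n=\{u\in\mc H_{R_n}:|Lu-t_n|\le1\},\quad\varepsilon_n=\e^{-\theta R_n^2}.
\]
The set $U_n$ contains a neighbourhood of $\tau_ne$, so $\mu_0(U_n)>0$.

Let $v\in\mc H_{R_n}\setminus U_n$ with $Lv\in F_n$. Then $Lv$ lies in $B(0,r_{n-1})$ or in
$B(a^jt_n,1)$ for some $j\ge1$. Since $r_{n-1}=o(\tau_n)$, this implies
$\langle w,v\rangle\le a\tau_n\langle w,e\rangle+O(1)$. For $u\in U_n$, however, the mean in
\eqref{eq:wlaw} is $a\tau_n\langle w,e\rangle+s\theta\tau_n+O(1)$. So \eqref{eq:Qbounds} gives, for
large $n$,
\[
 \frac{Q\big(U_n\times(\mc H_{R_n}\setminus U_n)\big)}{\mu(U_n)}
 \le\exp\Big(-\frac{(s\theta\tau_n-O(1))^2}{2s^2\theta}\Big)+\varepsilon_n
 \le\exp\Big(-\frac\theta2R_n^2+O(R_n)\Big).
\]
As $\mu_{R_n}(U_n)\to0$, the claim follows from \eqref{eq:cheeger} applied to $M_{\Gamma,R_n}$.
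\end{proof}

\subsection{Local proposals which inherit the spectral gap}

The last result covers every bounded map $\Gamma(\cdot)$ in finite dimensions. In infinite dimensions
it covers the case that the proposal is adapted on a fixed finite dimensional subspace.

\begin{theo}[Characterization of inheritance]\label{thm:char}
Let $\Gamma(\cdot)$ be measurable with $\Gamma(u)\le\bar\Gamma$, where $\bar\Gamma\ne0$ has finite rank.
The following are equivalent.
\begin{enumerate}
\item For every potential $\Phi$, $\gap(M_0)>0$ implies $\gap(M_\loc)>0$.
\item The map $u\mapsto\Gamma(u)u$ is $\mu_0$-essentially bounded.
\end{enumerate}
\end{theo}

\begin{proof}
The second statement implies the first by Theorem~\ref{thm:main}. Assume that it fails.
Choose a normalized $L\colon\mc H\to\bbR^d$ such that $L^*$ has the same range as $\bar\Gamma$. Since
$\ker\bar\Gamma\subseteq\ker\Gamma(u)$, we can write $\Gamma(u)=L^*S_uL$ with a positive semidefinite
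matrix $S_u$, and $S_uLu$ is essentially unbounded. For $J=LC^{1/2}$ we have $JJ^*=I_d$ and
$H_{\Gamma(u)}=J^*S_uJ$. Thus $\|S_u\|\le h=\|H_{\bar\Gamma}\|$ and $JH_{\Gamma(u)}=S_uJ$, so that
under $P_\loc(u,\cdot)$
\[
 Lv\sim N\big(b(S_u)Lu,\ s^2(I_d+S_u)^{-1}\big).
\]
For $x\in[0,h]$ we have $b(x)-a\ge s^2x/(2+2h)$ and $1-b(x)\ge1-b(h)>0$. Hence there is $c_1>0$ with
$|b(x)-a^j|\ge c_1x$ for all $j\ge0$ and $b(x)\ge c_1x$. It follows that
\begin{equation}\label{eq:miss}
 |b(S_u)t-a^jt|\ge c_1|S_ut|,\qquad|b(S_u)t|\ge c_1|S_ut|,\qquad t\in\bbR^d,\ j\ge0.
\end{equation}

We choose $t_n$ inductively, with $r_n$ and $F_n$ as in Lemma~\ref{lem:wells}. Given $r_{n-1}$, cover
$\bbR^d$ by countably many unit balls to find $t_n$ such that
\[
 U_n=\big\{u:|Lu-t_n|\le1,\ c_1|S_uLu|\ge n+r_{n-1}+2\big\}
\]
has positive $\mu_0$-measure. By \eqref{eq:miss} and $b<1$ we have $|t_n|\ge n+r_{n-1}+1$.
Again by \eqref{eq:miss}, the distance of $b(S_u)Lu$ from $F_n$ is at least $n$ for $u\in U_n$, so
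Chebyshev's inequality gives $P_\loc(u,L^{-1}(F_n))\le d/n^2$. Take $\Phi$ from
Lemma~\ref{lem:wells} with $\varepsilon_n=1/n$. Then $\gap(M_0)>0$, while by \eqref{eq:Qbounds}
\[
 Q(U_n\times\mc H)\le\Big(\frac d{n^2}+\frac1n\Big)\mu(U_n).
\]
Since $\mu(U_n)\to0$, \eqref{eq:cheeger} shows $\gap(M_\loc)=0$.
\end{proof}

\section{Outlook}\label{sec:out}

Our results determine what follows from $\gap(M_0)>0$ alone, for a fixed stepsize and in the worst
case over $\Phi$. They do not explain the robustness with respect to small observational noise which
was seen numerically in \cite{RS18}. In that regime $h$ is large and $\beta$ is of order $1/h$, so by
Theorem~\ref{thm:poly} an explanation has to use that $\Gamma$ is matched to $\Phi$. We also do not
know a necessary and sufficient condition for inheritance when $\bar\Gamma$ has infinite rank and
$\Gamma(\cdot)$ is not constant.

\appendix

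\section{Gaussian measures}\label{app:gauss}

The following facts can be found in \cite[Chapter~1]{DZ02} and \cite{Bog98}.
Since $\ker C=\{0\}$, every nonempty open set has positive $\mu_0$-measure.
For $\Gamma\in\mc L_+(\mc H)$ and $z\in\mc H$, the Feldman--H\'ajek and Cameron--Martin formulas
combine to
\begin{equation}\label{eq:tilt}
 \frac{\d N(C_\Gamma z,C_\Gamma)}{\d\mu_0}(\zeta)=\det(I+H_\Gamma)^{1/2}
 \exp\Big(-\tfrac12\langle\Gamma\zeta,\zeta\rangle+\langle z,\zeta\rangle
 -\tfrac12\langle C_\Gamma z,z\rangle\Big).
\end{equation}
If $B\in\mc L_+(\mc H)$ and $\|H_B\|<1$, then
\begin{equation}\label{eq:quad}
 \int\e^{\frac12\langle Bu,u\rangle}\mu_0(\d u)=\det(I-H_B)^{-1/2}
 \le\exp\Big(\frac{\tr H_B}{2(1-\|H_B\|)}\Big),
\end{equation}
where the inequality comes from $-\log(1-x)\le x/(1-x)$.
For any centred Gaussian measure the pCN proposal is the Mehler operator, which acts on the $k$th
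Wiener chaos as multiplication by $a^k$. It is therefore positive, and its norm on centred functions
is at most $a$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Below, $c$ denotes varying constants with the stated dependence. Let
$\varepsilon=(\log r)^{-1/2}\le\frac12$. From
$c_D\gamma\ell\|u\|\le\frac\varepsilon2\|u\|^2+\frac{(c_D\gamma\ell)^2}{2\varepsilon}$ we get
\[
 \log\psi(u)\le\tfrac12\langle(E+\varepsilon I)u,u\rangle+c/\varepsilon .
\]
Put $p=(1-\varepsilon)/(g(h)+\varepsilon\|C\|)$, so that $\beta-c\varepsilon\le p\le\beta$. The
operator $B=p(E+\varepsilon I)$ satisfies $\|H_B\|\le1-\varepsilon$ and
$\tr H_B\le\beta(\|E\|+1)\tr C\le c$. By \eqref{eq:quad} we have
$\int\psi^p\,\d\mu_0\le\e^{c/\varepsilon}$, and Markov's inequality yields
\[
 \mu_0(\psi>r)\le r^{-p}\e^{c/\varepsilon}\le r^{-\beta}\exp(c\varepsilon\log r+c/\varepsilon)
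 =r^{-\beta}\e^{2c\sqrt{\log r}}.
\]
This is the assertion. \hfill$\qed$

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let $\alpha_*=\inf\bar\alpha$. Under $\mu_0$ the variables $t=Lu$ and $u'=u-CL^*Lu$ are independent.
In these coordinates $\mu=\pi\otimes\mu'$, where $\pi\propto\e^{-\phi}N(0,I_d)$ and $\mu'$ is a centred
Gaussian measure. The proposal moves $t$ by $p(t,\cdot)=N(at,s^2I_d)$ and, independently, $u'$ by the
Mehler operator of $\mu'$. The acceptance probability $\alpha(t,t')$ does not involve $u'$. Hence the
functions of $t$ form an $M_0$-invariant subspace of $L_2(\mu)$, and so does its orthogonal complement.

On the first subspace $M_0$ acts as the pCN Metropolis $\widetilde M$ on $\bbR^d$ with target $\pi$.
As $\phi$ is locally bounded, $\widetilde M(t,\cdot)$ dominates a positive multiple of Lebesgue measure
on any ball, uniformly for $t$ in that ball. So the chain is irreducible and aperiodic, and balls are
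small sets. For $V(t)=1+|t|$ the inequality $|at+s\xi|-|t|\le-(1-a)|t|+s|\xi|$ gives
\[
 \widetilde MV(t)-V(t)\le-(1-a)\alpha_*|t|+s\sqrt d .
\]
This is a geometric drift towards a small set, so $\widetilde M$ is geometrically ergodic
\cite[Theorem~15.0.1]{MT09}. A reversible geometrically ergodic chain has a spectral gap
\cite{RR97,RT01}.

If $f$ is in the orthogonal complement, then $f(t,\cdot)\in L_2^0(\mu')$ for almost all $t$. With
$N(t)=\|f(t,\cdot)\|_{2,\mu'}$ and the symmetry of $\alpha(t,t')p(t,\d t')\pi(\d t)$ we obtain
\begin{align*}
 |\langle M_0f,f\rangle_\mu|
 &\le a\int\!\!\int N(t)N(t')\,\alpha(t,t')\,p(t,\d t')\,\pi(\d t)+\int(1-\bar\alpha)N^2\,\d\pi\\
 &\le\int\big(1-(1-a)\bar\alpha\big)N^2\,\d\pi\le\big(1-(1-a)\alpha_*\big)\|f\|_{2,\mu}^2 .
\end{align*}
Thus $\gap(M_0)\ge\min\{\gap(\widetilde M),(1-a)\alpha_*\}>0$. \hfill$\qed$

\end{document}
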